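# What Exact Surface Data Determine in Joint Slip–Medium Inversion with a Buried Fault and a Matérn Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering both fault slip and shear modulus from the static displacement of one earthquake is a partially linear Bayesian inverse problem. We study its noise-free limit for isotropic elasticity with fixed Poisson ratio, in two or three dimensions, with a buried fault and finite-energy slip.

Suppose the modulus is an analytic function, with positive derivative, of a centered Matérn-type Gaussian field of smoothness $\nu>1/3$. We prove that the law of the entire surface displacement is then continuous in total variation at every nonzero slip. Hence, for any independent slip prior without an atom at zero, the exact-data slip posterior is absolutely continuous with respect to the prior. No function of the slip with an atomless prior law can be estimated consistently. The number of source coordinates needed to approximate the slip posterior in expected total variation is bounded uniformly over station layouts and noise levels. The proof uses the roughness of the medium to compensate any infinitesimal change of slip by a smooth change of modulus in a thin layer.

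The conclusion reverses when $\nu>2$ and the modulus is a step function of the same field. Exact data on a free-surface patch where the field has positive variance then determine the slip, and the modulus up to scale, almost surely.

## 1. Introduction

An inverse problem is partially linear when its forward map has the form $Y(m,s)=G(m)s$, with a medium $m$ that enters nonlinearly and a source $s$ that enters linearly. In the coseismic problem, $m$ controls the shear modulus, $s$ is the slip on a fault, and $Y$ is the static surface displacement. Puel et al. inverted for both unknowns and applied the method to the 2011 Tohoku-Oki earthquake [2, 3]. Zhang et al. [1] developed dimension reduction and surrogates that make the joint posterior inexpensive to sample. Their modulus is proportional to $1.1+\tanh m$, with a Gaussian bi-Laplacian prior on $m$.

A basic question lies behind these computations. As stations multiply and noise decreases, does the posterior converge to the true slip? In a known Lipschitz medium, exact surface data determine the slip [4, 5]. For an unknown medium, counting variables suggests that the modulus cannot be recovered, but this says little about the slip. Even an example of nonuniqueness would not settle the question, since the competing medium might be atypical for the prior.

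We answer the question for a buried fault and a class of medium priors that includes the bi-Laplacian prior with the link function of [1]. The answer is negative in a strong sense. After the displacement has been observed exactly on the whole surface, the slip posterior still has a density with respect to the prior. This holds however small the positive prior variance of the medium is.

**Main contributions.**

1. For analytic links with positive derivative and smoothness $\nu>1/3$, the law of the exact data is continuous in total variation at every nonzero slip. No interior value of the medium is determined, even if the slip is known (Theorem 3.1).
2. Under the same hypotheses, there is an accuracy limit for the slip and a bound on the required source rank. Both are uniform over all schemes for observing the static surface displacement (Corollary 3.3).
3. The analytic core is an exact compensation result. For almost every medium, any infinitesimal change of a nonzero buried source can be hidden by a smooth perturbation of the scalar modulus in a thin layer (Proposition 4.4).
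4. For step links and $\nu>2$, one earthquake almost surely determines the slip and the modulus up to scale (Theorem 3.4). The first result therefore does not follow from counting variables.

**Related work.** First, uniqueness, stability and posterior convergence for dislocations have been established when the medium is known [4–7]. In geophysics, medium uncertainty is commonly approximated by an additional Gaussian error [8, 9], as in the approximation error method [10]. The expectation that it acts like noise comes from that work. Corollary 3.3 gives this expectation an exact form for the nonlinear continuum model: the marginalized problem has a likelihood even when there is no measurement noise. We know of no earlier result of this kind.

Second, Gaussian priors give consistent recovery of elliptic coefficients from the full boundary response operator [11] or from interior data [12]. Recent results recover coefficients in structured classes from one or finitely many known inputs [13, 14]. Here there is one input, it is unknown, and the medium is nonparametric. The work closest to Theorem 3.4 is that of Alessandrini and Isakov [15]. They showed that single-measurement nonuniqueness for a conductive inclusion forces part of its boundary to be analytic; see also [16]. We carry their idea, which rests on the hodograph method [17], to elasticity with many interfaces and an unknown source.

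Finally, the proof of Theorem 3.1 borrows several ideas from other settings. Trading a derivative in a parameter for a Cameron–Martin derivative is a standard route to the strong Feller property [18, 19]. Lemma 4.2 is an elliptic analogue of Norris's lemma [20] in its pathwise form [21], and its proof is an elementary paralinearization [22]. The iteration over shrinking layers is modeled on the Lebeau–Robbiano control strategy [23].

## 2. The Partially Linear Coseismic Problem

### 2.1. Forward model

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. It is clamped on a nonempty open set $\Gamma_D\subset\partial\Omega$ and traction-free on the rest of the boundary. Put $V=\{v\in H^1(\Omega;\mathbb R^d):v|_{\Gamma_D}=0\}$. Write $\mathbb S$ for the symmetric matrices and $e(v)$ for the symmetric gradient. The elasticity tensor is $\mu\mathbb C$, where
$$
\mathbb CE=2E+\lambda(\operatorname{tr}E)I,\qquad \mu(x)=\Lambda(m(x)).
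$$
The constant $\lambda\ge0$ fixes the Poisson ratio, and $\Lambda:\mathbb R\to(0,\infty)$ is the *link*.

The fault $\Gamma\subset\Omega$ is a compact Lipschitz hypersurface with boundary, and $\Omega\setminus\Gamma$ is connected. Slips belong to a separable Banach space $\mathcal S$. We assume there is a bounded linear lifting $\mathcal E:\mathcal S\to H^1(\Omega\setminus\Gamma;\mathbb R^d)$ such that $\mathcal Es$ has jump $s$ and is supported in a fixed compact set $K\subset\Omega$. The finite-energy space $H^{1/2}_{00}(\Gamma)$ of [5] and its tangential subspace are examples.

Let $Ss\in L^2(\Omega;\mathbb S)$ be the strain of $\mathcal Es$ off the fault. The physical displacement is $u+\mathcal Es$, where $u=u(m,s)\in V$ solves
$$
\int_\Omega\mu\,\mathbb C\big(e(u)+Ss\big):e(v)=0\qquad\text{for all }v\in V. \tag{2.1}
$$
The *exact data* are $Y(m,s)=u|_{\partial\Omega}\in L^2(\partial\Omega;\mathbb R^d)$.

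### 2.2. Priors and observations

**Assumption 2.1 (Matérn-type prior of smoothness $\nu$).** The field $m$ is centered Gaussian, with Cameron–Martin space $\mathcal H$, and:

(i) its samples are continuous on $\overline\Omega$ and locally $C^\alpha$ in $\Omega$ for every $\alpha<\nu$;

(ii) $C_c^\infty(\Omega)\subset\mathcal H$, and $\|h\|_{\mathcal H}\le C\|h\|_{H^{\nu+d/2}(\mathbb R^d)}$ for $h\in C_c^\infty(\Omega)$.

Stationary Matérn fields satisfy this assumption. So do bi-Laplacian priors, whose covariance is the inverse square of a second-order elliptic operator with Lipschitz coefficients and Robin boundary conditions. For these, $\nu=1$ when $d=2$ and $\nu=1/2$ when $d=3$.

Let $P_s$ be the law of $Y(m,s)$ for fixed $s$, and write $d_{\rm TV}(P,P')=\sup_A|P(A)-P'(A)|$. An *observation* is any random variable $Z$ generated from $Y$ by a Markov kernel. This covers every station layout and noise level, as well as $Z=Y$.

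## 3. Identifiability Theory

### 3.1. Analytic links

**Theorem 3.1 (Continuity in total variation).** Let Assumption 2.1 hold with $\nu>1/3$. Let $\Lambda$ be real analytic with $\Lambda'>0$, and let $s_0\ne0$.

(i) For every $\varepsilon>0$ there are $r>0$ and $C<\infty$ such that
$$
d_{\rm TV}(P_s,P_{s'})\le\varepsilon+C\|s-s'\|\qquad\text{whenever }\|s-s_0\|,\ \|s'-s_0\|<r.
$$
In particular, $d_{\rm TV}(P_s,P_{s_0})\to0$ as $s\to s_0$.

(ii) For distinct $x_1,\dots,x_n\in\Omega$, the conditional law of $(m(x_1),\dots,m(x_n))$ given $Y(m,s_0)$ almost surely has a Lebesgue density.

The proof is in Appendix E. By part (i), even exact data allow no test between sufficiently close slips that is much better than guessing.

**Remark 3.2.** Only a thin layer of uncertain material is needed. In the notation of Section 4, part (i) remains true if the data also include $m$ outside the layer $N_{t_0}$ and $u$ outside $D\cup N_{t_0}$. The proof is unchanged, because the compensating perturbation is supported in the layer and reproduces the whole exterior field.

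### 3.2. Consequences for the posterior and for source reduction

Let $s$ have prior $\pi$, and let $\pi^Z$ be its posterior given $Z$, with $m$ marginalized. Fix coordinates $a_1(s),a_2(s),\dots$ that generate the Borel sets of $\mathcal S$, for example Karhunen–Loève coordinates. Let $\pi_r^Z$ be the measure that has the posterior marginal on $(a_1,\dots,a_r)$ and the *prior* conditional law of $s$ given these coordinates.

**Corollary 3.3 (Accuracy limit and uniform source rank).** Under the hypotheses of Theorem 3.1, let $s\sim\pi$ be independent of $m$, with $\pi(\{0\})=0$.

(i) There is a measurable function $\ell$ such that $\pi^Y(ds)=\ell(Y,s)\,\pi(ds)$ almost surely.

(ii) Let $g:\mathcal S\to\mathbb R$ be Borel, with an atomless law under $\pi$. Then
$$
\lim_{\delta\to0}\ \sup_{Z,\,\hat g}\ \mathbb P\big(|\hat g(Z)-g(s)|\le\delta\big)=0,
$$
where the supremum runs over all observations and all estimators.

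(iii) $\displaystyle\lim_{r\to\infty}\ \sup_Z\ \mathbb E\,d_{\rm TV}(\pi^Z,\pi^Z_r)=0$.

The proof is in Appendix F. For a nondegenerate Gaussian slip prior, part (ii) applies to every nonzero continuous linear functional, such as the mean slip in a given direction.

Part (iii) is caused by the uncertainty in the medium. Suppose instead that the modulus is a known constant, the surface has a traction-free part, and the slip prior is an infinite-dimensional Gaussian. The exact-data posterior is then a point mass, and for linear coordinates the distance in (iii) equals one for every $r$. The forward-error bound of [1] cannot detect this difference, because its source residual grows like the inverse noise variance. Note that (iii) concerns reduction after marginalizing $m$. It makes no claim about a truncated forward model used with the original noise covariance.

### 3.3. Step links

**Theorem 3.4 (Recovery from one earthquake).** Let Assumption 2.1 hold with $\nu>2$. Let $\Lambda$ be a positive nondecreasing step function with finitely many jumps. Let $\Sigma\subset\partial\Omega\setminus\overline{\Gamma_D}$ be relatively open and contain a point $x_*$ at which $m$ has positive variance.

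There is a set $\mathcal M$ of full prior probability with the following property. If $m,m'\in\mathcal M$, $s\ne0$, and $Y(m,s)=Y(m',s')$ on $\Sigma$, then $s=s'$ and $\Lambda(m')/\Lambda(m)$ is constant almost everywhere.

Consequently, for any slip prior as in Corollary 3.3, the posterior of $s$ given $Y|_\Sigma$ is almost surely the point mass at the true slip.

The proof is in Appendix G. The constant factor reflects the invariance of (2.1) under scaling of $\mu$. Step functions approximate $1.1+\tanh$ uniformly, so for $\nu>2$ arbitrarily close links can have opposite noise-free limits.

## 4. Compensation in a Thin Layer

This section states the steps behind Theorem 3.1, under its hypotheses.

### 4.1. Setting

Fix a smooth connected domain $D$ with $K\subset D\Subset\Omega$, and put $N_t=\{x:\operatorname{dist}(x,\partial D)<t\}$. Choose $t_0\le1$ so that $\overline{N_{3t_0}}\subset\Omega\setminus K$ and $N_t$ is smooth for $t\le3t_0$. Choose a noninteger $\alpha$ and numbers $\beta,\kappa,\gamma$ with
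$$
\tfrac13<\alpha<\nu,\qquad \beta=\min(\alpha,1),\qquad \nu<\kappa<\alpha+\beta,\qquad \gamma=\alpha+\beta-\kappa .
$$
Let $X$ be the closure of $\mathcal H$ in the norm $\|m\|_{C(\overline\Omega)}+\|m\|_{C^\alpha(\overline{N_{3t_0}})}$. It is separable, it carries the prior, and $\mathcal H$ embeds in it compactly [24].

A *solution* on an open set means a weak solution of $\operatorname{div}(\mu\mathbb Ce(p))=0$ there. Interior Schauder estimates [25, Ch. 5] and Korn's inequality give
$$
\|e(p)\|_{C^\alpha(B(x,r/2))}\le Cr^{-\alpha-d/2}\|e(p)\|_{L^2(B(x,r))} \tag{4.1}
$$
for solutions on $B(x,r)\subset N_{3t_0}$. The constant is uniform for $m$ in bounded subsets of $X$.

The Lax–Milgram and Schauder estimates also hold for coefficients with small imaginary part. Hence $(m,s)\mapsto u\in V$ and $(m,s)\mapsto e(u)\in C^\alpha(\overline{N_{2t_0}})$ are real analytic, with derivatives bounded on bounded sets.

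For $F\in L^2(\Omega;\mathbb S)$, define $z[F]\in V$ by $\int\mu\mathbb Ce(z[F]):e(v)=\int F:e(v)$ for all $v\in V$. Differentiating (2.1) gives
$$
D_mu[h]=-z[h\tau],\qquad D_su[\dot s]=-z[\mu\mathbb CS\dot s],\qquad \tau:=\Lambda'(m)\,\mathbb C\big(e(u)+Ss\big). \tag{4.2}
$$
Call $F$ *silent* if $z[F]$ vanishes outside $D\cup N_{t_0}$. The silent fields form a closed subspace of $L^2$. We seek a smooth $h$ for which $\mu\mathbb CS\dot s-h\tau$ is silent. By duality, the obstructions are solutions $p$ for which the scalar $\tau:e(p)$ is small although $e(p)$ is not. Roughness of the medium excludes these.

### 4.2. Roughness and pairs of solutions

Write $\langle f,\varphi\rangle_{x,\rho}=\int f(x+\rho y)\varphi(y)\,dy$, with contraction for matrix fields. Let $\mathcal Q$ be the space of real homogeneous quartic polynomials on $\mathbb R^d$, with a Euclidean norm. Fix an integer $n_0$ such that
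$$
n_0(\kappa-\nu)>(\kappa+2)(d+\dim\mathcal Q).
$$
Fix nonzero $\psi_1,\dots,\psi_{n_0}\in C_c^\infty(B(0,1))$ with disjoint supports, each orthogonal to all polynomials of degree at most $2\alpha+1$. For $2^{-j}\le t_0$, call $m$ *$(j,c)$-rough* if
$$
\max_l|\langle m,Q(\partial)\psi_l\rangle_{x,\rho}|\ge c\,|Q|\,\rho^\kappa \tag{4.3}
$$
for all $Q\in\mathcal Q$, all $x\in\overline{N_{t_0}}$ and all dyadic $\rho\le2^{-j}$.

**Lemma 4.1 (Typical media are rough).** Almost every $m$ is $(j,1)$-rough for some $j$.

**Lemma 4.2 (Pairs of solutions).** Let $m$ be $(j,\frac12)$-rough. Let $x\in N_{t_0}$, let $\rho\le2^{-j}$ be dyadic, and let $u,p$ be solutions near the closure of $B=B(x,\rho)$. Then
$$
|e(u)(x)|\,|e(p)(x)|\le C\rho^{-\kappa}\|e(u):\mathbb Ce(p)\|_{L^\infty(B)}+C\rho^\gamma\|e(u)\|_{C^\alpha(B)}\|e(p)\|_{C^\alpha(B)} .
$$
The constant is uniform for $m$ in bounded subsets of $X$.

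**Lemma 4.3 (The strain does not vanish).** For each $s\ne0$, almost surely $e(u(m,s))$ has no zero on $\partial D$.

These lemmas are proved in Appendices A–C.

### 4.3. The compensating perturbation

**Proposition 4.4 (Exact compensation).** Fix $j$, $c>0$, $t\in(0,t_0]$ and an integer $k\ge1$. Let $\mathcal G\subset X\times\mathcal S$ be a bounded set on which $m$ is $(j,\frac12)$-rough and $|e(u(m,s))|\ge c$ throughout $N_t$. Then there are linear operators
$$
R(m,s):L^2(D;\mathbb S)\to H_0^k(N_t),\qquad (m,s)\in\mathcal G,
$$
such that $F-(RF)\tau$ is silent for every $F$. They are uniformly bounded and satisfy $\|R(m,s)-R(m',s)\|\le C\|m-m'\|_X$ on $\mathcal G$.

The proof is in Appendix D. For large $k$ the perturbation $RF$ lies in $\mathcal H$. A derivative with respect to the slip can then be replaced by a derivative with respect to the medium, which Gaussian integration by parts removes.

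## 5. Conclusion

With a Matérn-type medium of smoothness $\nu>1/3$ and an analytic link of positive derivative, the static displacement of one buried earthquake never makes the slip posterior singular with respect to the prior. Some uncertainty survives every improvement of the surface data, and the required source rank stays bounded. With a step link and $\nu>2$, the same data determine the slip.

The constants are not explicit. The remaining uncertainty may be small, so these results are compatible with the accurate slip reconstruction in [1]. Theorem 3.4 gives no convergence rate. We have treated the continuum problem with a buried fault and finite-energy slip. Surface-breaking faults, several earthquakes in one medium, and step links with $\nu\le2$ are not covered.

## Appendix A. Proof of Lemma 4.1

Fix $x$, $\rho$ and $Q$ with $|Q|=1$. The functions $g_l=Q(\partial)\psi_l$ have disjoint supports. They are nonzero by the Fourier transform, so compactness gives $\|g_l\|_{L^2}\ge c$ uniformly in $Q$. Put $\zeta_l=\langle m,g_l\rangle_{x,\rho}$.

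For $a\in\mathbb R^{n_0}$, let $g=\sum a_lg_l$ and $h=g((\cdot-x)/\rho)$. Assumption 2.1(ii) gives $\|h\|_{\mathcal H}\le C|a|\rho^{-\nu}$. The standard deviation of a linear functional of $m$ equals its norm on $\mathcal H$, so
$$
\operatorname{Var}(a\cdot\zeta)^{1/2}\ge\frac{\|g\|_{L^2}^2}{\|h\|_{\mathcal H}}\ge c|a|\rho^\nu .
$$
Therefore $\mathbb P(\max_l|\zeta_l|\le2\rho^\kappa)\le C\rho^{n_0(\kappa-\nu)}$.

Take a $\rho^{\kappa+2}$-net of pairs $(x,Q)$ with $O(\rho^{-(\kappa+2)(d+\dim\mathcal Q)})$ elements. By the choice of $n_0$ and the Borel–Cantelli lemma, almost surely $\max_l|\zeta_l|>2\rho^\kappa$ on the whole net for all small dyadic $\rho$. Each $\zeta_l$ is Lipschitz in $(x,Q)$ with constant $C\|m\|_\infty/\rho$. Leaving the net therefore costs $O(\rho^{\kappa+1})$, and (4.3) follows with $c=1$. ∎

## Appendix B. Proof of Lemma 4.2

We omit the subscripts $x,\rho$. All norms are those of $C^\alpha(B)$.

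**Product and chain rules.** Let $\varphi$ be a derivative of one of the $\psi_l$. Then
$$
\langle fg,\varphi\rangle=f(x)\langle g,\varphi\rangle+g(x)\langle f,\varphi\rangle+O(\rho^{\alpha+\beta}\|f\|\|g\|), \tag{B.1}
$$
$$
\langle\mu,\varphi\rangle=\Lambda'(m(x))\langle m,\varphi\rangle+O(\rho^{\alpha+\beta}). \tag{B.2}
$$

To prove (B.1), write $f=T_f+r_f$, where $T_f$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $x$. On $B$ we have $|r_f|\le C\rho^\alpha\|f\|$, and both $f$ and $T_f$ lie within $C\rho^\beta\|f\|$ of $f(x)$. Now use $fg=T_fT_g+fr_g+T_gr_f$ and the fact that $\varphi$ annihilates $T_f$, $T_g$ and $T_fT_g$.

For (B.2), write $\Lambda(m)=\Lambda(T_m)+\Lambda'(m(x))r_m+O(\rho^{\alpha+\beta})$. The smooth function $\Lambda(T_m)$ contributes $O(\rho^{2\alpha+1})$, by the vanishing moments.

**Expansion of the product.** Put $\sigma=\mathbb Ce(u)(x)$, $\sigma'=\mathbb Ce(p)(x)$ and $\theta=(1+\lambda)/(2+\lambda)\in(0,1)$. For $\psi=\psi_l$, define
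$$
w=(\Delta-\theta\nabla\operatorname{div})(\sigma\nabla\psi).
$$
Since $\operatorname{div}\mathbb Ce(\cdot)=\Delta+(1+\lambda)\nabla\operatorname{div}$, we have $\operatorname{div}\mathbb Ce(w)=\operatorname{div}(\sigma\Delta^2\psi)$. Integration by parts gives
$$
\langle\sigma:e(p),\Delta^2\psi\rangle=\langle e(p),\mathbb Ce(w)\rangle .
$$
Moreover $\sigma':e(w)=Q(\partial)\psi$, where
$$
Q(\xi)=|\xi|^2(\sigma\xi\cdot\sigma'\xi)-\theta\,(\xi\cdot\sigma\xi)(\xi\cdot\sigma'\xi).
$$
Because $p$ is a solution, $\langle\mu e(p),\mathbb Ce(w)\rangle=0$. Expanding this identity with (B.1) and (B.2) yields
$$
\langle\sigma:e(p),\Delta^2\psi\rangle=-\frac{\Lambda'}{\Lambda}(m(x))\,\langle m,Q(\partial)\psi\rangle+O(\rho^{\alpha+\beta}\|e(u)\|\|e(p)\|).
$$
The polynomial $Q$ is symmetric in $\sigma$ and $\sigma'$, so the same formula holds for $\sigma':e(u)$. One more application of (B.1) gives
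$$
\langle e(u):\mathbb Ce(p),\Delta^2\psi\rangle=-2\frac{\Lambda'}{\Lambda}(m(x))\,\langle m,Q(\partial)\psi\rangle+O(\rho^{\alpha+\beta}\|e(u)\|\|e(p)\|). \tag{B.3}
$$

**Nondegeneracy.** Suppose $Q=0$. The polynomial $|\xi|^2$ is irreducible over $\mathbb R$, so it divides $\xi\cdot\sigma\xi$ or $\xi\cdot\sigma'\xi$. By symmetry we may assume $\sigma=aI$. Then $Q=a(1-\theta)|\xi|^2\,\xi\cdot\sigma'\xi$, so $\sigma=0$ or $\sigma'=0$.

By bilinearity and compactness, $|Q|\ge c|\sigma||\sigma'|$. Choose $l$ according to (4.3) and divide (B.3) by $\rho^\kappa$. ∎

## Appendix C. Proof of Lemma 4.3

**Step 1: the strain is nonzero on a dense set.** For a ball $B\subset N_{t_0}$, the function $f(m)=\|e(u(m,s))\|^2_{L^2(B)}$ is analytic on $X$. At $m=0$, the physical displacement is analytic on the connected set $\Omega\setminus\Gamma$. If $f(0)=0$, it would be a single rigid motion and would have no jump. Thus $f(0)>0$.

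Hence at every $m_0\in X$, some derivative of $f$, of order $n\ge0$, is nonzero. Since $\mathcal H$ is dense, there is a nonzero $h\in\mathcal H$ with $\partial_h^nf\ne0$ on a ball around $m_0$. Each line parallel to $h$ contains at most $n$ zeros of $f$ in that ball. The conditional laws of the prior on these lines have densities. By separability, $f>0$ almost surely.

Using countably many $B$, we find that $e(u)\ne0$ on a dense subset of $N_{t_0}$ almost surely. Call $m$ *good* if it has this property and is $(j,1)$-rough for some $j$.

**Step 2: transversality.** Let $m$ be good and $x\in\partial D$. We claim that $h\mapsto e(D_mu[h])(x)$ maps $C_c^\infty(N_{t_0})$ onto $\mathbb S$. Suppose instead that some $E\ne0$ is orthogonal to the range.

Let $v$ be the solution on $B(x,4r)$ with boundary values $y\mapsto Ey$. After rescaling to the unit ball, the coefficient tends to a constant in a Hölder norm as $r\to0$. Hence $e(v)(x)\to E$. Fix a small $r$ with $E:e(v)(x)\ne0$, and let $O=\{r<|y-x|<4r\}\subset N_{t_0}$.

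Put $B_n=B(x,1/n)$ and $p_n=z[E\,1_{B_n}/|B_n|]$. For $F\in L^2(O;\mathbb S)$, symmetry of the energy form gives
$$
\int_OF:e(p_n)=\frac1{|B_n|}\int_{B_n}E:e(z[F])\longrightarrow E:e(z[F])(x).
$$
So $e(p_n)$ converges weakly in $L^2(O)$. By Korn's inequality, the strains of solutions on $O$ form a closed subspace. The limit is therefore $e(p)$ for a solution $p$ on $O$.

Taking $F=h\tau$ shows that $e(u):\mathbb Ce(p)=0$ on $O$. Lemma 4.2 with $\rho\to0$ gives $|e(u)||e(p)|=0$ there. Since $m$ is good, $e(p)=0$. Thus
$$
E:e(z[F])(x)=0\qquad\text{for every }F\in L^2(O;\mathbb S). \tag{C.1}
$$

Now let $\zeta\in C_c^\infty(B(x,3r))$ equal one on $B(x,2r)$. Because $v$ is a solution, the functional $w\mapsto\int\mu\mathbb Ce(\zeta v):e(w)$ is bounded by $C\|w\|_{H^1(O)}$. It vanishes on rigid motions, and $O$ is connected. By Korn's inequality it equals $\int_OF:e(w)$ for some $F$. Then $z[F]=\zeta v$, which contradicts (C.1).

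**Step 3: absence of zeros.** Let $q=d(d+1)/2$. Fix a good $m_0$ and $x_0\in\partial D$. By Step 2, there is a $q$-dimensional subspace of $\mathcal H$ on which the derivative of $m\mapsto e(u)(x_0)$ at $m_0$ is invertible.

By continuity, there are a ball $\mathcal U\ni m_0$ and a neighborhood $B\ni x_0$ with the following property. For $x\in B$, the map $m\mapsto e(u)(x)$ has a uniformly Lipschitz inverse on each slice of $\mathcal U$ parallel to that subspace. Conditioning on the slice gives
$$
\mathbb P\big(m\in\mathcal U,\ |e(u)(x)|\le\delta\big)\le C\delta^q .
$$
If $m\in\mathcal U$ and $e(u)$ vanishes somewhere on $B\cap\partial D$, then $|e(u)|\le Cr^\beta$ at one of the $O(r^{1-d})$ points of an $r$-net. This event has probability $O(r^{\beta q-d+1})$. The bound tends to zero with $r$, since $\beta>1/3$ and $d\in\{2,3\}$. Countably many sets $\mathcal U\times B$ cover all the pairs $(m_0,x_0)$. ∎

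## Appendix D. Proof of Proposition 4.4

Put $A_n=N_{t(1-2^{-n})}$ and $r_n=t2^{-n-1}$ for $n\ge1$. Then $B(x,r_n)\subset A_{n+1}$ for $x\in A_n$. All constants are uniform on $\mathcal G$, and "Lipschitz" refers to dependence on $m\in X$.

**Step 1: an observability inequality.** There is $b>0$ such that, for every $\eta\in(0,1)$ and every solution $p\in H^1(A_{n+1})$,
$$
\|e(p)\|_{L^2(A_n)}\le L_n\|\tau:e(p)\|_{H^{-k}(A_{n+1})}+\eta\|e(p)\|_{L^2(A_{n+1})},\qquad L_n=C_\eta2^{bn}. \tag{D.1}
$$
It is essential that $b$ does not depend on $\eta$.

To prove this, normalize $\|e(p)\|_{L^2(A_{n+1})}=1$. Put $f=\tau:e(p)$ and $a=\alpha+d/2$, and let $x\in A_n$. By (4.1), both $e(p)$ and $f$ have $C^\alpha$ norm at most $C2^{an}$ on $B(x,r_n/2)$. For $\rho,\delta\le r_n/4$, mollification at scale $\delta$ gives
$$
\|f\|_{L^\infty(B(x,\rho))}\le C\delta^{-k-d/2}\|f\|_{H^{-k}(A_{n+1})}+C2^{an}\delta^\beta .
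$$
On $N_t$ we have $f=\Lambda'(m)\,e(u):\mathbb Ce(p)$, and both $\Lambda'(m)$ and $|e(u)|$ are bounded below. Lemma 4.2 therefore gives
$$
|e(p)(x)|\le C\rho^{-\kappa}\delta^{-k-d/2}\|f\|_{H^{-k}(A_{n+1})}+C2^{an}\big(\rho^{-\kappa}\delta^\beta+\rho^\gamma\big).
$$
Take positive integers $b_1\ge a/\gamma$ and $b_2\ge(a+\kappa b_1)/\beta$. Set $\rho=c_12^{-b_1n}$ and $\delta=c_22^{-b_2n}$. Choose first a small dyadic $c_1$ and then a small $c_2$, both depending on $\eta$. This proves (D.1) with $b=\kappa b_1+(k+d/2)b_2$.

**Step 2: projection onto solutions.** In $L^2(A_{n+1};\mathbb S)$, consider the closed subspaces $\mathcal V=e(H^1(A_{n+1}))$ and $\mathcal V_0=e(H^1_0(A_{n+1}))$. Let $\Pi_{\mathcal V}$ and $\Pi_{\mathcal V_0}$ be their orthogonal projections. Define $M=\Pi_{\mathcal V_0}\,\mu\mathbb C\,\Pi_{\mathcal V}$, regarded as a map into $\mathcal V_0$.

For $P\in\mathcal V_0$ we have $(M^*P,P)=\int\mu\mathbb CP:P$. Hence $MM^*$ is bounded below, uniformly in $n$. The operator
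$$
\Pi=\Pi_{\mathcal V}-M^*(MM^*)^{-1}M
$$
is the orthogonal projection onto the strains of solutions. It is Lipschitz, uniformly in $n$.

If $\Pi F=0$, then $\Pi_{\mathcal V}F=\Pi_{\mathcal V}\,\mu\mathbb Ce(w)$ for some $w\in H_0^1(A_{n+1})$. Thus $z[F]=w$, and $F$ is silent.

**Step 3: one correction.** Define $J:H_0^k(A_{n+1})\to L^2(A_{n+1};\mathbb S)$ by $Jh=L_n\Pi(h\tau)$. For $F\in L^2(A_n;\mathbb S)$, set
$$
P=(JJ^*+\eta^2)^{-1}\Pi F,\qquad H_nF=L_nJ^*P,\qquad T_nF=\eta^2P .
$$
Then $P$ lies in the range of $\Pi$, and $\Pi\big(F-(H_nF)\tau-T_nF\big)=0$. So $F-(H_nF)\tau-T_nF$ is silent.

Since $\|J^*P\|=L_n\|\tau:P\|_{H^{-k}(A_{n+1})}$, inequality (D.1) gives
$$
\|J^*P\|^2+\eta^2\|P\|^2=(F,P)\le\|F\|\big(\|J^*P\|+\eta\|P\|\big).
$$
Hence $\|J^*P\|+\eta\|P\|\le2\|F\|$, and
$$
\|H_n\|\le2L_n,\qquad\|T_n\|\le2\eta .
$$
Both the norm and the Lipschitz constant of $J$ are $O(L_n)$. By the resolvent identity, $H_n$ and $T_n$ have Lipschitz constants at most $C_\eta2^{4bn}$.

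**Step 4: iteration.** Given $F\in L^2(D;\mathbb S)$, let $w\in H^1(D)$, orthogonal to rigid motions, solve
$$
\int_D\mu\mathbb Ce(w):e(v)=\int_DF:e(v)\qquad\text{for all }v\in H^1(D).
$$
Extend $w$ to $\tilde w\in H_0^1(D\cup A_1)$ by a fixed bounded linear operator, and put $F_1=-\mu\mathbb Ce(\tilde w)1_{A_1\setminus D}$. Then $z[F-F_1]=\tilde w$, so $F-F_1$ is silent. The operator $F\mapsto F_1$ is bounded and Lipschitz.

Define
$$
F_{n+1}=T_nF_n,\qquad RF=\sum_{n\ge1}H_nF_n .
$$
Compare two elements of $\mathcal G$ by telescoping the product $H_nT_{n-1}\cdots T_1$. This shows that the $n$th summand of $R$ has norm and Lipschitz constant at most $C_\eta\,n\,(2\eta)^n2^{5bn}$. With $\eta=2^{-5b-2}$, both bounds are summable.

Finally, $F-\sum_{i\le n}(H_iF_i)\tau-F_{n+1}$ is silent for every $n$, and $F_{n+1}\to0$. Since the silent fields form a closed subspace, $F-(RF)\tau$ is silent. ∎

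## Appendix E. Proof of Theorem 3.1

Fix an integer $k_0>\kappa+1+d/2$, and put $W=H_0^{k_0}(\Omega)$ and $k=k_0+d+1$. Then $W$ embeds continuously in $\mathcal H$ and in $C^{\lceil\kappa\rceil}$, and compactly in $X$.

**Integration by parts.** Let $v:X\to H_0^k(\Omega)$ be Borel and vanish outside a bounded set. Suppose that
$$
\|v(m)\|_{H^k}\le L,\qquad\|v(m+w)-v(m)\|_{H^k}\le L\|w\|_W\qquad(m\in X,\ w\in W). \tag{E.1}
$$
Let $\Phi\in C^1(X)$ be bounded, with derivative bounded on bounded sets. We claim that
$$
\big|\mathbb E\,D\Phi(m)[v(m)]\big|\le CL\|\Phi\|_\infty . \tag{E.2}
$$

The embedding $H_0^k(\Omega)\subset W$ has singular values $O(i^{-(d+1)/d})$. So $H^k_0(\Omega)$ has an orthonormal basis $(h_i)$ with $\sum\|h_i\|_W<\infty$. Write $v=\sum v_ih_i$. One-dimensional Gaussian integration by parts along $h_i$ gives
$$
\mathbb E[v_i\,\partial_{h_i}\Phi]=\mathbb E\big[\Phi\,(v_i\hat h_i-\partial_{h_i}v_i)\big],
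$$
where $\hat h_i$ is centered Gaussian with variance $\|h_i\|_{\mathcal H}^2$. The right side has absolute value at most $CL\|h_i\|_W\|\Phi\|_\infty$. Summing over $i$ proves (E.2).

**Localization.** Fix $\varepsilon>0$. By Lemmas 4.1 and 4.3 and inner regularity, there are $j,c,t$ and a compact $\mathcal K\subset X$ of probability at least $1-\varepsilon$ with two properties. Every $m\in\mathcal K$ is $(j,1)$-rough, and $|e(u(m,s_0))|\ge2c$ on $N_t$.

For $w\in W$, the vanishing moments give $|\langle w,Q(\partial)\psi_l\rangle_{x,\rho}|\le C\|w\|_W|Q|\rho^\kappa$. Hence, for small $r$, Proposition 4.4 applies to
$$
\mathcal G=\mathcal K_r\times\{s:\|s-s_0\|<r\},\qquad\mathcal K_r=\mathcal K+\{w:\|w\|_W\le r\}.
$$
Define
$$
\chi(m)=\Big(1-r^{-1}\inf\{\|w\|_W:m-w\in\mathcal K\}\Big)_+ .
$$
This function is Borel, because the sets $\mathcal K_a$, $a\ge0$, are compact. It equals one on $\mathcal K$ and vanishes outside $\mathcal K_r$. It also satisfies $|\chi(m+w)-\chi(m)|\le\|w\|_W/r$.

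**Proof of (i).** For $\|s-s_0\|<r$ and $\dot s\in\mathcal S$, put
$$
v(m)=\chi(m)\,R(m,s)[\mu\mathbb CS\dot s]
$$
on $\mathcal K_r$, and $v=0$ elsewhere. Then (E.1) holds with $L=C\|\dot s\|$. By (4.2) and Proposition 4.4,
$$
D_mY[v]=\chi\,D_sY[\dot s].
$$
Let $\phi$ be a smooth bounded function, with bounded gradient, of finitely many coordinates of $Y$. By (E.2),
$$
\big|D_s\,\mathbb E[\chi\,\phi(Y)][\dot s]\big|=\big|\mathbb E\,D_m(\phi\circ Y)[v]\big|\le C\|\dot s\|\|\phi\|_\infty .
$$
Integrate along the segment from $s$ to $s'$, and use $\mathbb E(1-\chi)\le\varepsilon$. This gives
$$
\Big|\int\phi\,dP_s-\int\phi\,dP_{s'}\Big|\le\big(2\varepsilon+C\|s-s'\|\big)\|\phi\|_\infty .
$$
On a separable Hilbert space, the supremum of the left side over such $\phi$ with $\|\phi\|_\infty\le1$ is $2d_{\rm TV}(P_s,P_{s'})$.

**Proof of (ii).** Choose $D$ to contain the points $x_l$, and choose $t_0$ so that $\overline{N_{t_0}}$ avoids them. Take $g_i\in C_c^\infty(D)$ with $g_i(x_l)=\delta_{il}$, and set
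$$
v=\chi\,\big(g_i-R(m,s_0)[g_i\tau]\big).
$$
Then (E.1) holds, $D_mY[v]=0$, and the function $v(m)$ takes the value $\chi(m)\delta_{il}$ at $x_l$.

Let $\omega$ be the image of $\chi\,d\mathbb P$ under $m\mapsto(Y,m(x_1),\dots,m(x_n))$. By (E.2), $|\int\partial_{a_i}\phi(y,a)\,d\omega|\le C\|\phi\|_\infty$ for test functions as above. So translating $\omega$ by $a\in\mathbb R^n$ changes it by at most $C|a|$ in total variation.

It follows that $\omega$ is the total variation limit of its mollifications in the last $n$ variables. Each mollification is absolutely continuous with respect to $P_{s_0}\otimes\mathrm{Leb}$, and hence so is $\omega$. Letting $\varepsilon\to0$ gives the same property for the full joint law. ∎

## Appendix F. Proof of Corollary 3.3

Let $P=\int P_s\,\pi(ds)$. If $P(A)=0$, then $P_s(A)=0$ for $\pi$-almost every $s$. By Theorem 3.1(i), this extends to every nonzero $s$ in the support of $\pi$. Thus $P_s\ll P$ for $\pi$-almost every $s$. By Fubini's theorem, the law of $(Y,s)$ has a density $\ell$ with respect to $P\otimes\pi$. This proves (i).

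For the remaining parts, let $\mathbb E_0$ denote expectation when $Y\sim P$, $Z$ is generated from $Y$, and $s\sim\pi$ is independent of both.

For (ii), the event $A=\{|\hat g(Z)-g(s)|\le\delta\}$ satisfies $\mathbb E_01_A\le\sup_a\pi(|g-a|\le\delta)$. This bound tends to zero with $\delta$, because the law of $g$ is atomless. For every $M$,
$$
\mathbb P(A)=\mathbb E_0[\ell1_A]\le M\,\mathbb E_01_A+\mathbb E_0[\ell1_{\ell>M}].
$$
Let $\delta\to0$ and then $M\to\infty$.

For (iii), put $\ell_r=\mathbb E_0[\ell\mid Y,a_1,\dots,a_r]$. The densities of $\pi^Z$ and $\pi_r^Z$ with respect to $\pi$ are $\mathbb E_0[\ell\mid Z,s]$ and $\mathbb E_0[\ell_r\mid Z,s]$. Therefore
$$
\mathbb E\,d_{\rm TV}(\pi^Z,\pi_r^Z)\le\tfrac12\,\mathbb E_0|\ell-\ell_r| .
$$
The right side does not depend on $Z$, and it tends to zero by martingale convergence. ∎

## Appendix G. Proof of Theorem 3.4

In this appendix, $u$ denotes the physical displacement on $\Omega_0=\Omega\setminus\Gamma$, and $\mathcal L=\operatorname{div}\mathbb Ce(\cdot)$. Solutions of $\mathcal Lw=0$ are analytic. Let $I\subset\Omega$ be the set where $m$ equals a jump point of $\Lambda$.

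**Step 1: typical interfaces.** The Gaussian vector $(m(x),\nabla m(x))$ is nondegenerate by Assumption 2.1(ii). A $C^1$ random map from $\mathbb R^d$ to $\mathbb R^{d+1}$ with locally bounded one-point densities almost surely misses any given value [26, Lemma 11.2.10]. Thus $I$ is almost surely a $C^{2,\delta}$ hypersurface, for some $\delta>0$, across which $\mu$ jumps. Also, $\mu$ is almost surely constant near $x_*$.

We next show that almost surely $m$ is constant on no regular $C^\infty$ arc. Fix integers $q>\nu+1$ and $n>2dq^2$. Consider polynomial curves $g$ of degree less than $q$ with $|g'(0)|=1$, coefficients bounded by a fixed constant, and $g(0)$ in a fixed compact subset of $\Omega$.

For small $\rho$, the points $g(i\rho)$, $0\le i\le n$, are $\rho/2$-separated. Testing with disjoint bumps as in Appendix A shows that the vector
$$
\big(m(g(i\rho))-m(g(0))\big)_{i=1}^n
$$
has covariance at least $c\rho^{2\nu}$ times the identity. So all its entries have absolute value at most $\rho^{\nu+1/2}$ with probability $O(\rho^{n/2})$. There is a $\rho^q$-net of these curves with $O(\rho^{-dq^2})$ elements. By the Borel–Cantelli lemma, for all small dyadic $\rho$, every curve in the net has an entry of absolute value greater than $\rho^{\nu+1/2}$.

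Suppose $m$ were constant on a smooth arc. The net curve nearest to its Taylor polynomial would have all entries $O(\rho^q)$, since $m$ is locally Lipschitz. This is a contradiction. Countably many choices of the bound and the compact set cover all arcs.

Let $\mathcal M$ be the set of media with all the properties in this step.

**Step 2: the displacement is nowhere rigid.** Let $m\in\mathcal M$ and $s\ne0$. Suppose $u$ equals a rigid motion on an open set. This equality propagates by analyticity away from $I$. It also propagates across $I$, because a solution that vanishes on one side solves $\mathcal Lw=0$ across the interface. So it holds throughout $\Omega_0$, which contradicts $s\ne0$.

**Step 3: the displacement cannot be continued across an interface.** Let $B\subset\Omega_0$ be a small neighborhood that $I$ divides into two connected sides $B^\pm$, with moduli $\mu_\pm$. We claim that $u|_{B^+}$ has no extension $w$ to $B$ with $\mathcal Lw=0$.

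Suppose it has one, and put $v=u-w$ on $B^-$. Then
$$
\mathcal Lv=0\ \text{ in }B^-,\qquad v=0,\quad\mathbb Ce(v)n=\sigma n\ \text{ on }I .
$$
Here $n$ is the normal and $\sigma=(\mu_+/\mu_--1)\mathbb Ce(w)$. The field $\sigma$ is analytic, and by Step 2 it is not identically zero. Schauder theory for the Dirichlet problem makes $v$ of class $C^{2,\delta}$ up to $I$. In each of three cases we find a smooth arc in $I$, contrary to Step 1.

*Case 1: $\sigma=0$ on $I\cap B$.* Among the derivatives of the entries of $\sigma$ that do not vanish identically on $I\cap B$, take one of least order. Then a derivative of one order lower vanishes on $I\cap B$ and has nonzero gradient at some point of it. Near that point $I$ is analytic.

*Case 2: $\sigma n=0$ on $I\cap B$, but $\sigma\ne0$ at some point of it.* A nonzero row of $\sigma$ is a smooth vector field tangent to $I$. Its integral curve through that point is a smooth arc in $I$.

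*Case 3: $\sigma n\ne0$ at some point of $I\cap B$.* Take that point as the origin, with the normal into $B^-$ equal to the last basis vector $\mathbf e_d$. Then $\nabla v(0)=a\otimes\mathbf e_d$ with $a\ne0$. The map $y=(x',a\cdot v/|a|^2)$ has Jacobian matrix equal to the identity at the origin and flattens $I$. Write its inverse as $x=(y',f(y))$, and write $v=ay_d+z(y)$ with $z\perp a$.

The pair $(f,z)$ solves a smooth nonlinear second-order system on $\{y_d>0\}$, with boundary conditions
$$
z=0,\qquad a\cdot\big(\mathbb Ce(v)-\sigma\big)(-\nabla'f,1)=0 .
$$
Make the invertible substitution $\dot v=\dot z-a\dot f$. The principal part of the linearization at the origin is then $\mathcal L\dot v=0$, with boundary conditions
$$
\dot v=-a\dot f,\qquad a\cdot\mathbb Ce(\dot v)\mathbf e_d=b\cdot\nabla'\dot f
$$
for a real vector $b$. For a decaying solution with tangential dependence $\exp(i\xi\cdot y')$, $\xi\ne0$, integration by parts gives
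$$
\int_0^\infty\mathbb Ce(\dot v):\overline{e(\dot v)}\,dy_d=i\,(b\cdot\xi)\,|\dot f|^2\big|_{y_d=0}.
$$
The left side is real and the right side is imaginary, so both vanish and $\dot v=0$. This is the complementing condition.

A $C^{2,\delta}$ solution of a smooth nonlinear second-order system, with boundary conditions of order at most one, is $C^\infty$ near any flat boundary point where its linearization is properly elliptic and complementing [27, §11]. Thus $f$ is smooth, and so is $I$ near the origin.

**Step 4: uniqueness.** Let $(m,s)$ and $(m',s')$ be as in the theorem, with displacements $u,u'$, moduli $\mu,\mu'$ and interfaces $I,I'$. Rescale $\mu'$ so that $\mu'=\mu$ near $x_*$. This does not change $u'$.

Let $U\subset\Omega_0$ be the open set of points near which $u=u'$ and $\mu=\mu'$ almost everywhere. Near $x_*$, the difference $u-u'$ has zero displacement and traction on $\Sigma$. Its extension by zero is therefore analytic, so $U$ is nonempty.

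Let $\partial U$ denote the boundary relative to $\Omega_0$. Analyticity gives $\partial U\subset I\cup I'$. If $x\in\partial U$ lies in $I\setminus I'$, then one side of $I$ near $x$ lies in $U$. In that case $u'$ extends $u$ across $I$, contrary to Step 3. The case $x\in I'\setminus I$ is symmetric, since $u'=u$ is not rigid on $U$. Hence $\partial U\subset I\cap I'$.

Now let $x\in\partial U$. Again one side $B^+$ of $I$ lies in $U$. Every point of $I\cap B$ lies either in $\partial U$ or in $U$, and in the second case $\mu'$ jumps there. So $I\cap B\subset I'$, and after shrinking $B$ the two hypersurfaces coincide. On $B$,
$$
\mathcal Lu=(1-\mu_+/\mu_-)\,T,\qquad\mathcal Lu'=(1-\mu_+/\mu'_-)\,T,\qquad T=\operatorname{div}\big(1_{B^+}\mathbb Ce(u)\big).
$$
If $\mu_-\ne\mu'_-$, some combination $w=au+(1-a)u'$ satisfies $\mathcal Lw=0$ and extends $u|_{B^+}$, contrary to Step 3. If $\mu_-=\mu_-'$, then $u-u'$ is analytic on $B$ and vanishes on $B^+$. This puts $x$ in $U$, which is also impossible.

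Thus $\partial U$ is empty and $U=\Omega_0$. It follows that $\mu=\mu'$ almost everywhere and $s=s'$.

For the last assertion, let $(m',s')$ be a conditionally independent copy of $(m,s)$ given $Y|_\Sigma$. Almost surely both media lie in $\mathcal M$, $s\ne0$, and the two pairs produce the same data. So $s=s'$ almost surely, and the posterior is a point mass at the true slip. ∎
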